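\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}
\newtheorem{cond}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\T}{^{\mathsf T}}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\GG}{\mathbb G}
\newcommand{\Ssc}{\mathcal S}
\newcommand{\Ysc}{\mathcal Y}
\newcommand{\SL}{_{\mathrm{SL}}}
\newcommand{\SSL}{_{\mathrm{SSL}}}
\newcommand{\rem}{o_p(n^{-1/2})}

\title{A Short Proof of Asymptotic Normality for Semi-Supervised Evaluation of Prediction Rules under Stratified Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The labels used to evaluate a prediction rule often come from a small stratified sample of a large cohort. For this setting, Gronsbell, Liu, Tian and Cai proposed a two-step imputation estimator of the Brier score and the overall misclassification rate. Their main theorem gives its consistency, influence function and asymptotic normality when both the prediction model and the imputation model may be wrong. We prove this theorem from two short lemmas, using no limit theory beyond Chebyshev's inequality and the classical central limit theorem. The proof needs no linear expansion of the imputation coefficients, no separate consistency argument and no Donsker theorem. We also give the limiting variance under misspecification and clarify when the derivative appearing in the theorem exists.
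\end{abstract}

\section{Introduction}

In semi-supervised learning (SSL), covariates are recorded for a large cohort and outcomes for only a few of its members. Studies based on electronic health records are a typical case, since each outcome requires a chart review. The charts are often sampled within strata, and the same labels must serve both to fit a prediction rule and to assess it.

Tian et al.\ (2007) developed inference for the prediction error of a working model from labeled data alone. Under uniform labeling, Chakrabortty and Cai (2018) used imputation to improve linear regression, and Gronsbell and Cai (2018) used it to evaluate classifiers. Gronsbell, Liu, Tian and Cai (2022), henceforth GLTC, treated stratified labeling. Their main result, Theorem 2, is an asymptotic expansion of an imputation estimator of the Brier score and the overall misclassification rate (OMR). Their proof obtains consistency from uniform laws of large numbers and then linearizes two sets of imputation coefficients, the second as a function of the regression parameter. It also invokes weak convergence of a process indexed by that parameter. Six auxiliary matrices enter the calculation, and all of them cancel.

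The reason for such cancellation is well known. If fitted residuals have weighted mean zero, an average of imputations coincides with an augmented inverse probability weighted estimator (Firth and Bennett, 1998; Bang and Robins, 2005; van der Laan and Rubin, 2006). Recently, van der Laan and van der Laan (2026) used this identity for semi-supervised estimation of a mean under uniform labeling. The identity leaves a remainder, caused by fitting and averaging on the same labels. This is usually controlled by proving consistency and verifying a Donsker property (van der Vaart, 1998, Chapter 19), or by entropy or stability conditions as in Chernozhukov et al.\ (2026). In related work, Gao and Gronsbell (2025) evaluate a rule trained on independent data, and Fisch et al.\ (2024) study stratified labeling with a given predictor. In the problem of GLTC, both the rule and the imputations depend on the labels, and for the OMR the fitted rule enters the imputation model through an indicator. We know of no other proof of their theorem.

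Our proof rests on the observation that the imputation error matters only through the population mean of an estimating function, evaluated at the fitted coefficients. One lemma identifies this mean directly, and we apply it once to each of the three equations defining the estimator. The ingredients are classical. The form of the lemma's conclusion and the envelope condition behind it are those of Huber (1967). Locating a root by concavity is familiar from Fahrmeir and Kaufmann (1985) and Hjort and Pollard (1993). Finite nets on the $n^{-1/2}$ scale are used by Bickel (1975) and Randles (1982). What we add is their arrangement into a complete proof for this estimator. Concavity supplies the root-$n$ rate at the outset, so a single finite net replaces both Huber's multiscale subdivision and empirical process theory.

Sections \ref{sec:prelim} and \ref{sec:est} recall the setting and the estimator. Section \ref{sec:asym} states the results, and Section \ref{sec:disc} comments on their scope. All proofs are in the Appendix. References to numbered items in GLTC follow arXiv:2010.09443.

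\section{Preliminaries}\label{sec:prelim}

\subsection{Data Structure}

The cohort consists of $N$ independent copies $F_i$ of $F=(y,u)$. Here $y\in\{0,1\}$, $u=(x,\Ssc)$, $x=(1,x_1,\dots,x_p)\T$, and the stratum $\Ssc\in\{1,\dots,S\}$ has probabilities $\rho_s>0$. Of the $N_s$ subjects in stratum $s$, a simple random sample of size $n_s$ is labeled, and $V_i$ indicates that subject $i$ is labeled. The design depends on the cohort only through the strata. As $n=\sum_s n_s\to\infty$, we assume that $n_s/n\overset{p}{\to}\rho_{1s}>0$ and $\max_s n_s/N_s\overset{p}{\to}0$. In particular, $n/N\to0$.

Write $Pf=E f(F)$, $P_sf=E\{f(F)\mid\Ssc=s\}$ and $\hat\rho_s=N_s/N$, and let
\[
\PP_Nf=\frac1N\sum_{i=1}^Nf(F_i),\qquad
\PP_{n,s}f=\frac1{n_s}\sum_{i=1}^NV_iI(\Ssc_i=s)f(F_i),\qquad
\PP_n=\sum_{s=1}^S\hat\rho_s\PP_{n,s}.
\]
Thus $\PP_n$ is the inverse probability weighted average over the labeled subjects. If $f$ contains estimated parameters, $P$ holds them fixed.

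\subsection{Problem Set-Up}

Let $g:\mathbb R\to(0,1)$ be a link function. The working model $g(\theta\T x)$ for $\Pr(y=1\mid x)$ need not be correct, and its target $\bar\theta$ solves $P[x\{y-g(\theta\T x)\}]=0$. The prediction is $\Ysc_\theta=g(\theta\T x)$ for the Brier score and $\Ysc_\theta=I\{g(\theta\T x)>c\}$, with $c$ fixed, for the OMR. The parameter of interest is $\bar D=D(\bar\theta)$, where
\[
D(\theta)=Pd(y,\Ysc_\theta),\qquad d(y,z)=y(1-2z)+z^2 .
\]
For binary $y$ this loss equals $(y-z)^2$. As in GLTC, the affine form is used when $y$ is replaced by an imputation. The supervised estimator is $\hat D\SL(\hat\theta\SL)$, where $\hat D\SL(\theta)=\PP_nd(y,\Ysc_\theta)$ and $\hat\theta\SL$ solves $\PP_n[x\{y-g(\theta\T x)\}]=0$.

\section{Estimation Procedure}\label{sec:est}

The procedure below is that of GLTC. We will show that each sample equation has a root with probability tending to one. The results hold for any measurable choice of roots.

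\subsection{Step 1: Imputation}

Choose a basis $\Phi=\Phi(u)$ and a ridge penalty $0\le\lambda_n=o(n^{-1/2})$. Define $\tilde\gamma$ and then $\check\theta\SSL$ by
\begin{align}
\PP_n[\Phi\{y-g(\tilde\gamma\T\Phi)\}]&=\lambda_n\tilde\gamma,\label{eq:gamma}\\
\PP_N[x\{g(\tilde\gamma\T\Phi)-g(\check\theta\SSL\T x)\}]&=0.\label{eq:theta}
\end{align}
The population coefficient $\bar\gamma$ solves $P[\Phi\{y-g(\gamma\T\Phi)\}]=0$.

\subsection{Step 2: Augmentation}

Put $z_\theta=(1,\Ysc_\theta)\T$ and define $\tilde\nu_\theta$ by
\begin{equation}\label{eq:nu}
\PP_n[z_\theta\{y-g(\tilde\gamma\T\Phi+\tilde\nu_\theta\T z_\theta)\}]=0.
\end{equation}
The semi-supervised estimator is $\hat D\SSL(\check\theta\SSL)$, where
\[
\hat D\SSL(\theta)=\PP_N\,d\{g(\tilde\gamma\T\Phi+\tilde\nu_\theta\T z_\theta),\Ysc_\theta\}.
\]
Write $\bar\Ysc=\Ysc_{\bar\theta}$ and $\bar z=z_{\bar\theta}$. The population coefficient $\bar\nu$ solves $P[\bar z\{y-g(\bar\gamma\T\Phi+\nu\T\bar z)\}]=0$, and the limiting imputation is $m_{\rm II}=g(\bar\gamma\T\Phi+\bar\nu\T\bar z)$.

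\section{Asymptotic Analysis}\label{sec:asym}

We write $|\cdot|$ for the Euclidean norm and $v^{\otimes2}=vv\T$. The limits are expressed through
\[
\GG_nf=n^{1/2}\sum_{s=1}^S\rho_s\PP_{n,s}f,\qquad
\Sigma(f)=\sum_{s=1}^S\rho_s^2\rho_{1s}^{-1}\operatorname{var}(f\mid\Ssc=s).
\]
Densities of $x$ are taken with respect to Lebesgue measure in its continuous components and a finite measure, such as counting measure on a finite set, in the others.

\begin{cond}\label{c1}
The vector $\Phi$ is bounded, has fixed dimension and includes $x$. The density $p(x)$ is bounded, and $\bar\theta_j\ne0$ for some continuous component $x_j$.
\end{cond}

\begin{cond}\label{c2}
The link $g$ is nondecreasing and has a continuous derivative $\dot g$.
\end{cond}

\begin{cond}\label{c3}
At the population solutions $\bar\gamma$, $\bar\nu$ and $\bar\theta$, the following matrices are positive definite:
\[
\text{(A) }P\{\Phi^{\otimes2}\dot g(\bar\gamma\T\Phi)\},\quad
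\text{(B) }P\{\bar z^{\otimes2}\dot g(\bar\gamma\T\Phi+\bar\nu\T\bar z)\},\quad
\text{(C) }A=P\{x^{\otimes2}\dot g(\bar\theta\T x)\}.
\]
\end{cond}

\begin{remark}
These conditions follow from Conditions 1--3 of GLTC. Their density is continuous on a compact support, hence bounded, and (C) forces their monotone link to be nondecreasing. Their Condition 3, like ours, is stated at the population solutions and so presupposes that these exist. We make no further use of their non-separation assumptions, and we need (B) only at $\bar\theta$.
\end{remark}

\subsection{Asymptotic Properties of $\check\theta\SSL$}

The first result is proved in Appendix \ref{app:theta}.

\begin{theorem}\label{thm:1}
Let $e\SSL=A^{-1}x\{y-g(\bar\gamma\T\Phi)\}$. Under Conditions \ref{c1}--\ref{c3},
\[
n^{1/2}(\check\theta\SSL-\bar\theta)=\GG_ne\SSL+o_p(1)\overset{d}{\to}N\{0,\Sigma(e\SSL)\}.
\]
\end{theorem}

\subsection{Asymptotic Properties of $\hat D\SSL$}

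The main result contains Theorem 2 of GLTC and is proved in Appendix \ref{app:D}. It covers both accuracy measures and assumes neither model to be correct.

\begin{theorem}\label{thm:2}
Let $\xi=d(y,\bar\Ysc)-d(m_{\rm II},\bar\Ysc)$. Under Conditions \ref{c1}--\ref{c3}, every estimator $\hat\theta=\bar\theta+O_p(n^{-1/2})$ satisfies
\begin{equation}\label{eq:main}
n^{1/2}\{\hat D\SSL(\hat\theta)-D(\hat\theta)\}=\GG_n\xi+o_p(1)
\end{equation}
and $\hat D\SSL(\hat\theta)\overset{p}{\to}\bar D$. This applies in particular to $\check\theta\SSL$. Whenever $D$ is differentiable at $\bar\theta$, with gradient $\dot D$,
\begin{equation}\label{eq:clt}
n^{1/2}\{\hat D\SSL(\check\theta\SSL)-\bar D\}
=\GG_n(\xi+\dot D\T e\SSL)+o_p(1)\overset{d}{\to}N(0,\sigma^2\SSL),
\end{equation}
where $\sigma^2\SSL=\Sigma(\xi+\dot D\T e\SSL)$.
\end{theorem}

\begin{remark}\label{rem:diff}
The expansion stated by GLTC also contains $\dot D$, so differentiability is implicit in their theorem. Appendix \ref{app:deriv} shows that it always holds for the Brier score. For the OMR it holds if their smoothness assumptions on the density and on $\Pr(y=1\mid u)$ are read within each stratum. If only the marginal density of $x$ is smooth, an example there shows that $\dot D$ may not exist and that the limit may have nonzero mean. The proviso therefore cannot be removed.
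\end{remark}

\begin{remark}
GLTC write their variances with within-stratum second moments in place of within-stratum variances. The two agree when the influence function has mean zero in every stratum. This holds for $e\SSL$ and $\xi$ under a correct imputation model, which is the case in which their Appendix F displays $\sigma^2\SSL$. Otherwise second moments overstate the variance of $\GG_nf$, because the stratum sample sizes are set by design.
\end{remark}

The comparison with supervised estimation follows from the same lemmas; see Appendix \ref{app:SL}. Let $e\SL=A^{-1}x\{y-g(\bar\theta\T x)\}$ and $\psi\SL=d(y,\bar\Ysc)-\bar D+\dot D\T e\SL$.

\begin{corollary}\label{cor}
Assume Conditions \ref{c1}--\ref{c3} and that $D$ is differentiable at $\bar\theta$.
\begin{enumerate}
\item[(i)] $n^{1/2}\{\hat D\SL(\hat\theta\SL)-\bar D\}=\GG_n\psi\SL+o_p(1)$, with limiting variance $\sigma^2\SL=\Sigma(\psi\SL)$.
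\item[(ii)] Let $\hat\theta\SSL=\hat W\check\theta\SSL+(I-\hat W)\hat\theta\SL$, where $\hat W$ converges in probability to a constant matrix $W$. Then \eqref{eq:clt} holds for $\hat D\SSL(\hat\theta\SSL)$ with $We\SSL+(I-W)e\SL$ in place of $e\SSL$.
\item[(iii)] If $\Pr(y=1\mid u)=g(\bar\gamma\T\Phi)$, then $\sigma^2\SL-\sigma^2\SSL=\Sigma\{E(\psi\SL\mid u)\}$. The gain is strictly positive unless $E(\psi\SL\mid u)$ is almost surely constant within each stratum.
\end{enumerate}
\end{corollary}

\section{Discussion}\label{sec:disc}

Three features of the estimator drive the proof. Each estimating function is the gradient of a concave function. A small change in the parameters changes the summands little on average, even when they contain an indicator. Finally, the error from imputing the loss is a linear combination of the coordinates of the augmentation score.

The argument relies on fixed dimension, since the size of the net must not grow with $n$. We have not considered the cross-validation, perturbation resampling or intrinsic efficiency proposals of GLTC, which lie outside their main theorem.

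\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Bang, H. and Robins, J. M. (2005). Doubly robust estimation in missing data and causal inference models. \emph{Biometrics} 61, 962--973.

Bickel, P. J. (1975). One-step Huber estimates in the linear model. \emph{J. Amer. Statist. Assoc.} 70, 428--434.

Chakrabortty, A. and Cai, T. (2018). Efficient and adaptive linear regression in semi-supervised settings. \emph{Ann. Statist.} 46, 1541--1572.

Chernozhukov, V., Li, J., Ni, A., Horta\c{c}su, A. and Zhang, B. (2026). Design-based inference with AI predictions. arXiv:2611.39336.

Fahrmeir, L. and Kaufmann, H. (1985). Consistency and asymptotic normality of the maximum likelihood estimator in generalized linear models. \emph{Ann. Statist.} 13, 342--368.

Firth, D. and Bennett, K. E. (1998). Robust models in probability sampling. \emph{J. R. Statist. Soc. B} 60, 3--21.

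Fisch, A., Maynez, J., Hofer, R. A., Dhingra, B., Globerson, A. and Cohen, W. W. (2024). Stratified prediction-powered inference for hybrid language model evaluation. arXiv:2406.04291.

Gao, J. and Gronsbell, J. (2025). Reliable fairness auditing with semi-supervised inference. arXiv:2505.12181.

Gronsbell, J. and Cai, T. (2018). Semi-supervised approaches to efficient evaluation of model prediction performance. \emph{J. R. Statist. Soc. B} 80, 579--594.

Gronsbell, J., Liu, M., Tian, L. and Cai, T. (2022). Efficient evaluation of prediction rules in semi-supervised settings under stratified sampling. \emph{J. R. Statist. Soc. B} 84, 1353--1391. arXiv:2010.09443.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Technical report, University of Oslo and Yale University.

Huber, P. J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. \emph{Proc. Fifth Berkeley Symp. Math. Statist. Probab.} 1, 221--233.

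Randles, R. H. (1982). On the asymptotic normality of statistics with estimated parameters. \emph{Ann. Statist.} 10, 462--474.

Tian, L., Cai, T., Goetghebeur, E. and Wei, L. J. (2007). Model evaluation based on the sampling distribution of estimated absolute prediction error. \emph{Biometrika} 94, 297--311.

van der Laan, L. and van der Laan, M. (2026). ``Calibeating'' prediction-powered inference. arXiv:2604.21260.

van der Laan, M. J. and Rubin, D. (2006). Targeted maximum likelihood learning. \emph{Int. J. Biostat.} 2, Article 11.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\endgroup

\appendix
\section*{Appendix}

We record two elementary facts about the design and one about the summands, and then prove the two lemmas.

\paragraph{Sampling.}
Given all $(\Ssc_i,V_i)$, the labeled observations are independent, and those in stratum $s$ have law $P_s$. Also $P_s|f|^2\le P|f|^2/\rho_s$, $\hat\rho_s-\rho_s=O_p(N^{-1/2})$, and
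\[
(\PP_n-P)f=\sum_s\hat\rho_s(\PP_{n,s}-P_s)f+\sum_s(\hat\rho_s-\rho_s)P_sf .
\]
For any nonrandom sequence of bounded functions $f_n$, Chebyshev's inequality therefore gives
\begin{equation}\label{eq:cheb}
(\PP_n-P)f_n=O_p\{(P|f_n|^2/n)^{1/2}\},\qquad
(\PP_N-P)f_n=O_p\{(P|f_n|^2/N)^{1/2}\}.
\end{equation}
If $f$ is bounded and $Pf=0$, then $\GG_nf=n^{1/2}\sum_s\rho_s(\PP_{n,s}-P_s)f$. Since $n/N\to0$, the central limit theorem within each stratum gives
\begin{equation}\label{eq:strat}
n^{1/2}\PP_nf=\GG_nf+o_p(1)\overset{d}{\to}N\{0,\Sigma(f)\}.
\end{equation}

\paragraph{Regular families.}
Call a family of functions $f_\eta(F)$, with $\eta$ finite-dimensional, \emph{regular} at $\bar\eta$ if the following holds for some ball $B$ centered at $\bar\eta$ and some constant $C$. For each $\eta\in B$ and $h>0$, we have $|f_\eta|\le C$, and there is a function $0\le b_{\eta,h}(F)\le C$ such that
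\[
Pb_{\eta,h}\le Ch,\qquad |f_{\eta'}-f_\eta|\le b_{\eta,h}\quad\text{for all }\eta'\in B\text{ with }|\eta'-\eta|\le h .
\]
In particular, $\eta\mapsto Pf_\eta$ is then $C$-Lipschitz on $B$.

The family $\Ysc_\theta$ is regular at $\bar\theta$. For the Brier score it is uniformly Lipschitz in $\theta$ near $\bar\theta$. For the OMR, $\Ysc_\theta=I(\theta\T x>\tau)$ for some $\tau$, which is finite because $\bar\Ysc$ is nonconstant by Condition \ref{c3}(B). With $|x|\le L$, take $b_{\theta,h}=I(|\theta\T x-\tau|\le Lh)$. When $|\theta_j|\ge|\bar\theta_j|/2$ and the other components of $x$ are fixed, this event confines $x_j$ to an interval of length at most $4Lh/|\bar\theta_j|$. The density and its support are bounded, so $Pb_{\theta,h}\le Ch$.

A continuously differentiable function is Lipschitz on bounded sets. Hence every continuously differentiable function of $(y,\Phi,\gamma,\theta,\nu,\Ysc_\theta)$ is a regular family at $(\bar\gamma,\bar\theta,\bar\nu)$. \emph{All families to which we apply the lemmas have this form.} Below, $\QQ$ denotes either $\PP_n$ or $\PP_N$; both are probability measures.

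\begin{lemma}\label{lem:net}
If $f_\eta$ is regular at $\bar\eta$, then for every fixed $M>0$,
\[
\sup_{|\eta-\bar\eta|\le Mn^{-1/2}}|(\QQ-P)(f_\eta-f_{\bar\eta})|=\rem .
\]
By tightness, the same holds with $M$ replaced by any $O_p(1)$ sequence.
\end{lemma}

\begin{proof}
Fix $\epsilon>0$ and an $\epsilon$-net $t_1,\dots,t_K$ in the ball $\{|t|\le M\}$. Put $\eta_k=\bar\eta+n^{-1/2}t_k$ and $b_k=b_{\eta_k,\epsilon n^{-1/2}}$. If $|\eta-\eta_k|\le\epsilon n^{-1/2}$, then $|(\QQ-P)(f_\eta-f_{\eta_k})|\le\QQ b_k+Pb_k$. The supremum is therefore at most
\[
\max_{k\le K}\big\{|(\QQ-P)(f_{\eta_k}-f_{\bar\eta})|+|(\QQ-P)b_k|\big\}+2C\epsilon n^{-1/2}.
\]
Both $P|f_{\eta_k}-f_{\bar\eta}|^2$ and $Pb_k^2$ are $O(n^{-1/2})$, and $K$ is fixed. By \eqref{eq:cheb} the maximum is $\rem$. Since $\epsilon$ is arbitrary, the lemma follows.
\end{proof}

In the next lemma, $\beta$ is the coefficient being fitted. The parameter $\alpha$, which may be absent, collects the coefficients fitted earlier.

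\begin{lemma}\label{lem:fit}
Let $\eta=(\alpha,\beta)$ and $r_\eta=v_\alpha\{a_\alpha-g(\ell_\alpha+\beta\T v_\alpha)\}$, where $v_\alpha$, $a_\alpha$ and $\ell_\alpha$ are bounded functions of $F$. Suppose that $r_\eta$ is regular at $\bar\eta$, that $Pr_{\bar\eta}=0$, and that $J=P\{v_{\bar\alpha}^{\otimes2}\dot g(\ell_{\bar\alpha}+\bar\beta\T v_{\bar\alpha})\}$ is positive definite. Let $\hat\alpha=\bar\alpha+O_p(n^{-1/2})$ and $0\le\lambda_n=o(n^{-1/2})$. Then
\[
U(\beta)=\QQ r_{\hat\alpha,\beta}-\lambda_n\beta
\]
has a root with probability tending to one, and any root $\hat\beta$ satisfies
\[
\hat\beta=\bar\beta+O_p(n^{-1/2}),\qquad -Pr_{\hat\alpha,\hat\beta}=\QQ r_{\bar\eta}+\rem .
\]
\end{lemma}

\begin{proof}
Put $\beta_t=\bar\beta+n^{-1/2}t$ and fix $M$. By Lemma \ref{lem:net}, uniformly over $|t|\le M$,
\begin{equation}\label{eq:local}
U(\beta_t)=\QQ r_{\bar\eta}+Pr_{\hat\alpha,\beta_t}+\rem .
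\end{equation}
With probability tending to one, $Pr_{\hat\alpha,\beta_t}$ is within $C|\hat\alpha-\bar\alpha|$ of $Pr_{\bar\alpha,\beta_t}$, which equals $-n^{-1/2}Jt+o(n^{-1/2})$ by differentiation under the integral. If $\kappa>0$ is the least eigenvalue of $J$, it follows that
\[
\sup_{|t|=M}n^{1/2}\,t\T U(\beta_t)\le-\kappa M^2+MZ_n+o_p(1),\qquad
Z_n=n^{1/2}\big(|\QQ r_{\bar\eta}|+C|\hat\alpha-\bar\alpha|\big).
\]
Here $Z_n$ does not depend on $M$, and $Z_n=O_p(1)$ by \eqref{eq:cheb}. Given $\epsilon>0$, we can thus choose $M$ so that the supremum is negative with probability at least $1-\epsilon$ for all large $n$.

Since $g$ is nondecreasing, $U$ is the gradient of a concave function. On the event just described, its outward derivative is negative on the boundary of the ball $\{\beta_t:|t|\le M\}$. Its maximum over the ball is therefore attained at an interior point, which is a root. By concavity the outward derivative stays negative along each ray beyond the boundary, so every root lies in the ball. This proves existence and the rate. Evaluating \eqref{eq:local} at the root gives the last claim.
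\end{proof}

\section{Asymptotic Properties of $\check\theta\SSL$}\label{app:theta}

\begin{proof}[Proof of Theorem \ref{thm:1}]
Apply Lemma \ref{lem:fit} to \eqref{eq:gamma}, with $\QQ=\PP_n$, $\beta=\gamma$ and $r=\Phi\{y-g(\gamma\T\Phi)\}$. By Condition \ref{c3}(A), it gives $\tilde\gamma=\bar\gamma+O_p(n^{-1/2})$ and, in the coordinates of $\Phi$ that form $x$,
\[
P[x\{g(\tilde\gamma\T\Phi)-y\}]=A\,\PP_ne\SSL+\rem .
\]
Next apply it without penalty to \eqref{eq:theta}, with $\QQ=\PP_N$, $\alpha=\gamma$, $\beta=\theta$ and $r=x\{g(\gamma\T\Phi)-g(\theta\T x)\}$. Here $J=A$, and $Pr_{\bar\eta}=0$ because $P\{xg(\bar\gamma\T\Phi)\}=P(xy)=P\{xg(\bar\theta\T x)\}$. Since $\PP_Nr_{\bar\eta}=O_p(N^{-1/2})$, we obtain $\check\theta\SSL=\bar\theta+O_p(n^{-1/2})$ and
\[
P[x\{g(\check\theta\SSL\T x)-g(\tilde\gamma\T\Phi)\}]=\rem .
\]
Add the two displays. The left side becomes $P[x\{g(\check\theta\SSL\T x)-y\}]=A(\check\theta\SSL-\bar\theta)+\rem$. Hence $\check\theta\SSL-\bar\theta=\PP_ne\SSL+\rem$. As $Pe\SSL=0$, \eqref{eq:strat} completes the proof.
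\end{proof}

\section{Asymptotic Properties of $\hat D\SSL$}\label{app:D}

\begin{proof}[Proof of Theorem \ref{thm:2}]
Take $\alpha=(\gamma,\theta)$ and $\beta=\nu$, and put
\[
m_\eta=g(\gamma\T\Phi+\nu\T z_\theta),\qquad r_\eta=z_\theta(y-m_\eta),\qquad f_\eta=d(m_\eta,\Ysc_\theta).
\]
With $w=(1,-2)\T$, the definition of $d$ gives
\begin{equation}\label{eq:id}
d(y,\Ysc_\theta)-f_\eta=(1-2\Ysc_\theta)(y-m_\eta)=w\T r_\eta .
\end{equation}
In particular, $\xi=w\T r_{\bar\eta}$ has mean zero. By Condition \ref{c3}(B), Lemma \ref{lem:fit} applies without penalty to \eqref{eq:nu}, with $\QQ=\PP_n$ and $\hat\alpha=(\tilde\gamma,\hat\theta)$. Thus $\hat\eta=(\tilde\gamma,\hat\theta,\tilde\nu_{\hat\theta})=\bar\eta+O_p(n^{-1/2})$, and
\begin{align*}
\hat D\SSL(\hat\theta)=\PP_Nf_{\hat\eta}
&=Pf_{\hat\eta}+(\PP_N-P)f_{\bar\eta}+\rem&&\text{by Lemma \ref{lem:net}}\\
&=D(\hat\theta)-w\T Pr_{\hat\eta}+\rem&&\text{by \eqref{eq:id}, \eqref{eq:cheb} and }n/N\to0\\
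&=D(\hat\theta)+\PP_n\xi+\rem&&\text{by Lemma \ref{lem:fit}.}
\end{align*}
Together with \eqref{eq:strat}, this is \eqref{eq:main}. Consistency follows because $d(y,\Ysc_\theta)$ is regular, so that $D$ is continuous at $\bar\theta$. If $D$ is differentiable there, Theorem \ref{thm:1} gives $n^{1/2}\{D(\check\theta\SSL)-\bar D\}=\GG_n(\dot D\T e\SSL)+o_p(1)$. Adding this to \eqref{eq:main} and using \eqref{eq:strat} proves \eqref{eq:clt}.
\end{proof}

The proof of the main theorem is now complete. The remaining sections justify Corollary \ref{cor} and Remark \ref{rem:diff}.

\section{Comparison with the Supervised Estimator}\label{app:SL}

\begin{proof}[Proof of Corollary \ref{cor}]
Lemma \ref{lem:fit} with $r=x\{y-g(\theta\T x)\}$ gives $\hat\theta\SL-\bar\theta=\PP_ne\SL+\rem$. Lemma \ref{lem:net} then gives
\[
\hat D\SL(\hat\theta\SL)=D(\hat\theta\SL)+\PP_n\{d(y,\bar\Ysc)-\bar D\}+\rem ,
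\]
and (i) follows on expanding $D$. Part (ii) follows in the same way from \eqref{eq:main}, because $\hat\theta\SSL-\bar\theta=\PP_n\{We\SSL+(I-W)e\SL\}+\rem$.

For (iii), the population equation for $\nu$ is the gradient equation of a concave function, so its roots form a convex set. The root $\bar\nu$ is isolated by Condition \ref{c3}(B) and is therefore unique. Under a correct imputation model $\nu=0$ is a root, so $m_{\rm II}=g(\bar\gamma\T\Phi)=E(y\mid u)$ and
\[
\xi+\dot D\T e\SSL=(1-2\bar\Ysc+\dot D\T A^{-1}x)\{y-E(y\mid u)\}=\psi\SL-E(\psi\SL\mid u).
\]
The law of total variance within each stratum gives (iii).
\end{proof}

\section{Differentiability of $D$}\label{app:deriv}

For the Brier score, differentiate under the integral. For the OMR, assume $\bar\theta_j>0$, changing the sign of $x_j$ if necessary. Then
\[
D(\theta)=Py+\int\!\!\int_{(\tau-\theta_{-j}\T x_{-j})/\theta_j}^{\infty}q(x)\,dx_j\,\mu(dx_{-j}),
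\]
where $\mu$ is the dominating measure on the bounded range of the other components $x_{-j}$, and
\[
q(x)=\sum_s\rho_s\,p(x\mid\Ssc=s)\{1-2\Pr(y=1\mid x,\Ssc=s)\}.
\]
Since $|q|\le p$, the inner integral is Lipschitz in $\theta$ near $\bar\theta$, uniformly in $x_{-j}$. Suppose that, for almost every $x_{-j}$, the function $q$ is continuous in $x_j$ at the point where $\bar\theta\T x=\tau$. The inner integral is then differentiable at $\bar\theta$, and by dominated convergence so is $D$. This covers the case in which $p(x\mid\Ssc=s)$ and $\Pr(y=1\mid x,\Ssc=s)$ are continuous in $x_j$ for each $s$.

Smoothness of the marginal density is not enough. Let $x=(1,x_1)\T$, where $x_1$ has density $\frac{15}{16}(1-t^2)^2$ on $[-1,1]$, and let $\Ssc=1+I(x_1>0)$. Let $\Pr(y=1\mid u)$ be $1/4$ in stratum 1 and $3/4$ in stratum 2. Take the logistic link, $c=1/2$ and $\Phi=(1,x_1,I(\Ssc=2))\T$. The imputation model is correct, and symmetry gives $\bar\theta_0=0<\bar\theta_1$. Conditions 1--3 of GLTC hold with $p(x)$ the marginal density, yet
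\[
D(\theta)=\frac14+\frac12\Pr(x_1\text{ lies between }0\text{ and }-\theta_0/\theta_1)
=\frac14+\frac{15|\theta_0|}{32\bar\theta_1}+o(|\theta-\bar\theta|).
\]
By Theorem \ref{thm:1}, \eqref{eq:main} and \eqref{eq:strat}, $n^{1/2}\{\hat D\SSL(\check\theta\SSL)-\bar D\}$ converges in distribution to $Z_1+15|Z_2|/(32\bar\theta_1)$, where $(Z_1,Z_2)$ is centered Gaussian and $Z_2$ is nondegenerate. This limit has positive mean.

A variant shows that the exception in Corollary \ref{cor}(iii) can occur. Give $x_1$ a smooth symmetric density on $[-1,1]$ that vanishes near zero. Then $D=1/4$ near $\bar\theta$ and $E(\psi\SL\mid u)=0$, so $\sigma^2\SL=\sigma^2\SSL$.

\end{document}
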